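# Global Correction in Federated Learning: Kronecker Pre-conditioners and the Fifth Root of the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), clients that use their own pre-conditioners can speed up training, but they bias its solution. The local and global corrections of Wang et al. address this by undoing each pre-conditioner on its client and applying the harmonic mean of all of them on the server. This is cheap for diagonal pre-conditioners. For Kronecker-factored ones, as in K-FAC and Shampoo, the harmonic mean has size quadratic in the model size. We determine how much of the speedup can survive in this case. Suppose that each client has condition number at most $\kappa$ and is well conditioned under its own Kronecker pre-conditioner, and that the server receives only sums of model-sized messages. We propose a global correction that reaches the true minimizer in $\widetilde O(\kappa^{1/5})$ rounds, compared with $\widetilde O(\kappa^{1/2})$ for accelerated gradient descent. We also prove that $\widetilde\Omega(\kappa^{1/5})$ rounds are necessary for every randomized protocol, with arbitrary local computation and messages.

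## 1 Introduction

A federated training round consists of a broadcast, local work on the clients, and the aggregation of their replies [2, 3]. In large systems the server typically obtains only the sum of the replies, as in secure aggregation [4]. Whatever a client learns about the geometry of its objective must therefore reach the server through a sum.

Wang et al. [1] studied clients that run pre-conditioned optimizers. They showed that averaging such updates leads to the wrong point, even with vanishing learning rates. Their *local correction* removes the pre-conditioner from each update. Their *global correction* is meant to recover the lost speed, by applying the harmonic mean of the pre-conditioners on the server. They note that it raises communication by one half for diagonal matrices, and that better corrections may exist.

Diagonal matrices are special because their sums are diagonal. Optimizers such as K-FAC [5] and Shampoo [6] pre-condition an $n\times n$ weight matrix by a Kronecker product, which has $O(n^2)$ parameters. A sum of many such products has $\Theta(n^4)$. This suggests the question: *How much of the benefit of local Kronecker pre-conditioners can any correction preserve, if messages stay as small as the model?* Our contributions are the following.

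1. We construct a global correction that leaves condition number $O(\lambda)$, for any $1\le\lambda\le\kappa$. It needs $\widetilde O(n^2(1+\kappa/\lambda^2))$ aggregated bits, and the term $\kappa/\lambda^2$ cannot be improved.

2. We show that it yields convergence in $\widetilde O\big(\sqrt\chi+(\chi^2\kappa/k)^{1/5}\big)$ rounds. Here $\chi$ is the clients' condition number after local pre-conditioning, and $k$ is the number of bits per model parameter in a message.

3. We prove a lower bound that matches this in all of $\kappa$, $\chi$ and $k$, up to logarithmic factors. It covers every client optimizer, server optimizer and correction.

**Related Works.** Weighting local models by diagonal AdaGrad statistics goes back to [7]. FedPM [9] mixes local models using matrix pre-conditioners. FedFisher [8] collects the clients' K-FAC factors and solves a linear system in the sum of their products. FedPAC [10] averages the clients' pre-conditioner states, and FedMIX-P [11] mixes local and shared ones. To our knowledge, the best previous guarantee under our assumptions is the $\widetilde O(\sqrt{\chi\kappa})$ rate of accelerated gradient descent, which ignores the pre-conditioners. Without Kronecker structure, that rate is optimal for methods obeying a span restriction [12]. Bit complexity for unstructured problems is studied in [13].

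Approximation by a single Kronecker product is classical [14, 15], and Kronecker sums serve as pre-conditioners in [16]. Our construction borrows importance sampling from spectral sparsification [17]. It also borrows the idea of scaling up a cheap approximation and sampling the remainder [18]. The sources of the lower-bound techniques are given in Section 5.

## 2 Preliminaries

**The Federated Learning Setup.** The model is an $n\times n$ matrix, viewed as a vector $x\in\mathbb R^n\otimes\mathbb R^n$. There are $M$ clients, with weights $w_i\ge0$ that sum to one. The objective is $F=\sum_iw_iF_i$. Training starts at $0$, and the minimizer satisfies $\|x^*\|\le1$. As in [1, Theorem 2], each client has a fixed pre-conditioner, which we write as $G_i^{-1}$.

**Assumption 1 (Local Kronecker Pre-conditioners).** Client $i$ knows positive definite $n\times n$ matrices $A_i,B_i$ such that $G_i=A_i\otimes B_i$ satisfies
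$$I\preceq G_i\preceq\kappa I,\qquad G_i\preceq\nabla^2F_i(x)\preceq\chi G_i\quad\text{for all }x.$$

We assume no similarity between clients. By moving a scalar between the factors, we may take $A_i,B_i\succeq I$. Note that $\|A_i\|\|B_i\|\le\kappa$.

**Definition 1 (Aggregation Protocol).** In each round of a protocol with budget $k\ge1$, the server makes an arbitrary broadcast. Each client replies with an element of a common abelian group of size at most $2^{kn^2}$. The reply is any measurable function of the client's index, its data, the broadcasts and a shared random seed. The server learns only the sum of the replies. The protocol has *accuracy* $\epsilon$ if, on every instance, its output satisfies $\|\hat x-x^*\|\le\epsilon$ with probability at least $0.9$.

The restriction to sums matters. A server that could read all $M$ replies could simply collect all the factors. Throughout, we write
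$$\rho=\max\Big\{\sqrt\chi,\ (\chi^2\kappa/k)^{1/5}\Big\},\qquad \ell=\log_2(2Mn\chi\kappa/\epsilon),$$
where $0<\epsilon\le1$. The letters $c,C$ denote positive absolute constants.

**Local and Global Correction.** With one local step, the locally corrected update of [1] is exactly $\nabla F_i(x)$, so it has no bias. With a common client learning rate, the global correction multiplies the aggregate by a scalar multiple of $\bar G^{-1}$, where
$$\bar G=\sum_iw_iG_i .$$
Since $\bar G\preceq\nabla^2F\preceq\chi\bar G$, a server that knew $\bar G$ would need only $\widetilde O(\sqrt\chi)$ rounds with Nesterov momentum.

## 3 How to Aggregate Kronecker Pre-conditioners

**Challenge: Averaging the Factors Fails.** Let $\bar A=\sum_iw_iA_i$ and $\bar B=\sum_iw_iB_i$. The obvious substitute for $\bar G$ is $\bar A\otimes\bar B$. Take two equally weighted clients with $A_1=B_2=\mathrm{diag}(1,\kappa)$ and $B_1=A_2=I$. Then $\bar G^{-1}(\bar A\otimes\bar B)$ has eigenvalues $1$ and $(\kappa+1)^2/(4\kappa)$. A condition number above $\kappa/4$ remains.

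**Our Proposal: A Kronecker Sum Plus a Sample.** The eigenvalues of $G_i$ are products $ab$ of eigenvalues of the factors. If $\min(a,b)\le\lambda$, then $ab$ is within a factor $O(\lambda)$ of $a+b$. This part of the spectrum is captured by the Kronecker sum $A_i\otimes I+I\otimes B_i$, which aggregates exactly. For the rest, both $a$ and $b$ exceed $\lambda$, so both are below $\kappa/\lambda$. This makes the rest cheap to sample.

**Algorithm 1 (Global correction with parameter $\lambda$).** Let $\gamma=10\ln(40n^2)$.

1. The server aggregates the rounded factors and broadcasts $\tilde A,\tilde B$ with $\bar A\preceq\tilde A\preceq2\bar A$ and $\bar B\preceq\tilde B\preceq2\bar B$. Let $S=\tilde A\otimes I+I\otimes\tilde B$.

2. Client $i$ forms $A_i^+$ from $A_i$ by setting all eigenvalues at most $\lambda$ to zero. It diagonalizes $\tilde A^{-1/2}A_i^+\tilde A^{-1/2}=\sum_ra_{i,r}u_ru_r^\top$, with $a_{i,1}\ge a_{i,2}\ge\cdots$. For each power of two $s\le n$, it sets
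$$A_{i,s}=\tilde A^{1/2}\Big(\sum_{s\le r<2s}a_{i,r}u_ru_r^\top\Big)\tilde A^{1/2}.$$
It defines $B_i^+$, $b_{i,r}$ and $B_{i,t}$ from $B_i$ and $\tilde B$ in the same way.

3. Client $i$ keeps each piece $Z_{i,s,t}=w_iA_{i,s}\otimes B_{i,t}$ independently, with probability
$$\pi_{i,s,t}=\min\big\{1,\ \gamma w_i\kappa\lambda^{-2}\min(a_{i,s},b_{i,t})\big\}.$$

4. The server recovers rounded low-rank factors of the kept pieces from an additive sketch. It sets $\hat G=\lambda S+\sum_{\text{kept}}Z_{i,s,t}/\pi_{i,s,t}$.

Afterwards, the clients send locally corrected one-step updates, and the server runs Nesterov's method with pre-conditioner $\hat G^{-1}$. Broadcasts contain $O(n^2)$ numbers. Clients can be stateless, because they can regenerate their samples from the seed.

## 4 Effects of the Correction on Convergence

**Theorem 1 (Size and Quality of the Correction).** *Let Assumption 1 hold, $1\le\lambda\le\kappa$ and $k\ge C\ell$. Algorithm 1 can be run with $O\big(\ell^3n^2(1+\kappa/\lambda^2)\big)$ aggregated bits, in $O\big(1+\ell^3\kappa/(k\lambda^2)\big)$ rounds. With probability at least $0.9$,*
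$$\tfrac14\bar G\preceq\hat G\preceq10\lambda\bar G .$$

For $\lambda=\sqrt\kappa$ there is nothing to sample. A single extra round then reduces the condition number from $\chi\kappa$ to $O(\chi\sqrt\kappa)$. Going further has an unavoidable price.

**Proposition 1 (The Size Is Optimal).** *Let $\lambda\ge1$ and $n\ge\kappa\ge10^4\lambda^2$. Suppose that on every instance a protocol outputs $\hat G$ with $\bar G\preceq\hat G\preceq\lambda\bar G$, with probability at least $0.9$. Then the server receives $\Omega(n^2\kappa/\lambda^2)$ bits in the worst case.*

Building the correction takes about $\kappa/(k\lambda^2)$ rounds, and using it takes about $\sqrt{\chi\lambda}$. Balancing the two gives our convergence result.

**Theorem 2 (Convergence).** *Let Assumption 1 hold and $k\ge C\ell$. With $\lambda=\rho^2/\chi$, the corrected method reaches accuracy $\epsilon$ in $O(\rho\,\ell^3)$ rounds.*

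The proofs are in Appendices A–C. Table 1 summarizes the case of constant $\chi$ and logarithmic $k$.

| Global correction | Remaining condition number | Rounds |
|---|---|---|
| None | $O(\kappa)$ | $\widetilde O(\kappa^{1/2})$ |
| Kronecker sum ($\lambda=\kappa^{1/2}$) | $O(\kappa^{1/2})$ | $\widetilde O(\kappa^{1/4})$ |
| Kronecker sum plus sample ($\lambda=\kappa^{2/5}$) | $O(\kappa^{2/5})$ | $\widetilde O(\kappa^{1/5})$ |
| Any protocol | – | $\widetilde\Omega(\kappa^{1/5})$ |

*Table 1: Rounds needed with model-sized aggregated messages.*

## 5 Limits of All Correction Techniques

Proposition 1 applies only to methods that build an explicit correction. A method could instead use many local steps, control variates or nonlinear messages. None of these improves the rate.

**Theorem 3 (Lower Bound).** *Let $\kappa,\chi,k\ge1$ and $n\ge(2k\rho)^C$. Every aggregation protocol with budget $k$ and accuracy $1/10$ under Assumption 1 needs at least $c\rho/\log^3n$ rounds. This holds even for quadratic objectives with equal weights.*

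The hard instances have at most $k\rho$ clients, so $\ell=O(\log n)$ on them. Theorems 2 and 3 therefore match up to a power of $\log n$.

**Where the Fifth Power Comes From.** Take $\chi=k=1$ and ignore logarithms. We make the rows of $x^*$ record a vector as it passes through $T$ orthogonal matrices held by different clients. Enforcing a chain of length $T$ requires a column factor $B_i$ with condition number $T^2$. To exceed what the server can receive in $T$ rounds, we need about $T$ clients, each with its own dense matrix. Each of them has weight $1/T$, so its row factor $A_i$ needs condition number $T\cdot T^2$. Hence $\kappa=T^5$.

**Why the Chain Cannot Be Shortened.** The argument follows the pointer-chasing pattern of [19], with one obstacle. At this bandwidth, the server can learn a constant fraction of every hidden matrix. A round-by-round argument can afford to lose only a $1/T$ fraction per round.

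We therefore run many chains, each using a different short product of the same matrices. By an expander-walk argument [20, 21] with random Pauli matrices [22], constant partial knowledge of the factors predicts almost nothing about a typical product. We also reveal a noisy copy of each matrix, which bounds the covariance of what remains unknown, as in [23, 24]. Appendix D gives the proof.

## 6 Conclusions

When the server sees only model-sized sums, local Kronecker pre-conditioners reduce the number of rounds from the square root to the fifth root of the condition number. No correction does better. Our analysis assumes fixed pre-conditioners, exact local gradients and full participation. It counts communication only: the server must solve linear systems in $\hat G$, and it sees the sampled pieces, so the method gives no privacy guarantee. We have not evaluated it empirically.

## Appendix A: Proof of Theorem 1

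Real numbers are rounded to multiples of $2^{-C'\ell}$, for a large constant $C'$, and are encoded in a prime field of size $2^{O(\ell)}$. A round carries $\Omega(kn^2/\ell)$ field elements, and at least $2n^2$ of them. In Step 1, the aggregates of $w_iA_i$ and $w_iB_i$ have error at most $1/2$ in operator norm. Adding $I/2$ gives valid $\tilde A,\tilde B$, because $\bar A,\bar B\succeq I$.

**The target matrix.** Let
$$\Gamma=\lambda S+\sum_iw_iA_i^+\otimes B_i^+=\lambda S+\sum_{i,s,t}Z_{i,s,t}.$$
We have $ab\le\lambda(a+b)$ whenever $\min(a,b)\le\lambda$. In the product eigenbasis, this gives
$$0\preceq A_i\otimes B_i-A_i^+\otimes B_i^+\preceq\lambda(A_i\otimes I+I\otimes B_i).$$
Also $S\preceq4\bar G$, because $A_i,B_i\succeq I$. Hence
$$\bar G\preceq\Gamma\preceq5\lambda\bar G.\tag{1}$$

**Sampling error.** Only clients with $A_i^+\ne0$ and $B_i^+\ne0$ have nonzero pieces. For them, $\|A_i\|,\|B_i\|\le\kappa/\lambda$. Thus $A_{i,s}\preceq a_{i,s}\tilde A$ and $B_{i,t}\preceq(\kappa/\lambda)I$, and the same holds with the factors exchanged. It follows that
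$$Z_{i,s,t}\preceq w_i\frac\kappa\lambda\min(a_{i,s},b_{i,t})\,S .$$
So $Z_{i,s,t}/\pi_{i,s,t}\preceq\lambda S/\gamma\preceq\Gamma/\gamma$ whenever $0<\pi_{i,s,t}<1$. Pieces with $\pi_{i,s,t}=0$ vanish.

We use the matrix Chernoff bound [25, Theorem 1.1] in the following form. If independent positive semidefinite $d\times d$ matrices have norm at most $1/\gamma$ and their sum has mean $I$, then the sum lies between $I/2$ and $3I/2$, except with probability $2de^{-\gamma/10}$. Apply it after conjugating by $\Gamma^{-1/2}$ and splitting the deterministic terms into small equal parts. With probability at least $0.95$, the unrounded $\hat G$ lies between $\Gamma/2$ and $3\Gamma/2$.

Each rescaled piece has norm at most $4\kappa^2$. It can be written as $UU^\top\otimes VV^\top$, with $U\in\mathbb R^{n\times s}$, $V\in\mathbb R^{n\times t}$ and $\|U\|=\|V\|\le\sqrt{2\kappa}$. There are at most $M\ell^2$ pieces, so rounding all the $U,V$ changes $\hat G$ by at most $1/4$ in norm. Since $\Gamma\succeq I$, we obtain $\Gamma/4\preceq\hat G\preceq2\Gamma$. Together with (1), this is the claimed approximation.

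**Size.** A piece takes $n(s+t)$ numbers. By monotonicity, summing over powers of two gives
$$\sum_ss\,a_{i,s}\le2\sum_ra_{i,r}\le2\operatorname{tr}(\tilde A^{-1}A_i).$$
Moreover $\sum_iw_i\operatorname{tr}(\tilde A^{-1}A_i)\le n$. The same bounds hold for the $B_i$. Each of $s,t$ takes at most $\ell$ values, so the expected number of kept entries is at most
$$\frac{\gamma\kappa n}{\lambda^2}\sum_iw_i\sum_{s,t}\big(s\,a_{i,s}+t\,b_{i,t}\big)\le\frac{4\gamma\ell\kappa n^2}{\lambda^2}.$$
By Markov's inequality, the number is at most $K=\lceil80\gamma\ell\kappa n^2/\lambda^2\rceil$ with probability at least $0.95$.

**Delivery through sums.** Assign a distinct nonzero field element $\zeta$ to each of the at most $2Mn^2\ell^2$ possible entries. Let $z_\zeta$ be the encoded entry if its piece is kept, and $0$ otherwise. For $0\le r<2K$, each client sends $\sum_\zeta z_\zeta\zeta^r$, summed over its own entries. Any $2K$ columns of this Vandermonde system are linearly independent. The aggregate therefore determines every $K$-sparse vector $z$, and Reed–Solomon syndrome decoding finds it. This costs $O(K\ell)$ bits, which gives the stated numbers of bits and rounds. ∎

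## Appendix B: Proof of Proposition 1

Let $m=\lfloor n/2\rfloor$, $\beta=50\lambda$ and $M=\lfloor\kappa/(4\beta^2)\rfloor$. By a volume argument, the operator-norm unit ball of $\mathbb R^{m\times m}$ contains $2^{m^2}$ matrices at pairwise distance at least $1/2$. Give each of $M$ equally weighted clients one such matrix $V_i$.

Let $Q_i\preceq I$ be the matrix of the form $(y,z)\mapsto\frac12\|z-V_iy\|^2$, padded with zeros. Set $A_i=I+\beta Me_ie_i^\top$, $B_i=I+\beta Q_i$ and $F_i(x)=\frac12x^\top G_ix$. Then $\|G_i\|\le4\beta^2M\le\kappa$, and
$$0\preceq\bar G-\beta^2\sum_ie_ie_i^\top\otimes Q_i\preceq3\beta I .$$

Suppose that two instances have $V_i\ne V_i'$. Choose a unit vector $y$ with $\|(V_i-V_i')y\|\ge1/2$, and let $x=e_i\otimes(y,V_iy)$. Then $x^\top\bar Gx\le6\beta$, whereas $x^\top\bar G'x\ge\beta^2/8>6\beta\lambda$. So no output is valid for both instances.

Some fixed seed succeeds on a $0.9$ fraction of the $2^{Mm^2}$ instances. The server must therefore receive at least $Mm^2-1$ bits. ∎

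## Appendix C: Proof of Theorem 2

The choice $\lambda=\rho^2/\chi$ lies in $[1,\kappa]$ and satisfies $\kappa/(k\lambda^2)\le\rho$. Algorithm 1 thus takes $O(\rho\ell^3)$ rounds. Suppose that it succeeds. In the variable $\hat G^{1/2}x$, the objective is $\mu$-strongly convex and $L$-smooth, with $\mu=1/(10\lambda)$ and $L=4\chi$.

Run Nesterov's method in this variable, with step $1/L$ and momentum $(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$. If all gradient errors have norm at most $e$, then [26, Proposition 4] and a geometric sum give
$$\sqrt{F(x^{(r)})-F(x^*)}\le\Big(1-\sqrt{\mu/L}\Big)^{r/2}\sqrt{2\big(F(0)-F(x^*)\big)}+\frac{\sqrt{8L}}{\mu}\,e .$$
Here $F(0)-F(x^*)\le\chi\kappa/2$, and rounding gives $e\le2Mn2^{-C'\ell}$. By induction, the same inequality bounds all iterates and aggregated gradients by $2^{O(\ell)}$. The modular sums are therefore decoded correctly, even if individual gradients are large.

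Since $F$ is $1$-strongly convex, $O(\sqrt{\chi\lambda}\,\ell)=O(\rho\ell)$ iterations give accuracy $\epsilon$. ∎

## Appendix D: Proof of Theorem 3

Suppose that a protocol uses $R$ rounds, where $1\le R\le c\rho/\log^3n$. We first analyze a communication game and then embed it in a federated problem.

### D.1 The Game

Let $m$ be the largest power of two that is at most $n/2$. Let $g$ be the least positive integer with $2^g\ge10^7Rg^2$, so that $g=O(\log2R)$. Set
$$J=\lceil10^5gkR\rceil,\qquad T=30gR .$$
We fix two public objects.

*Mixing matrices.* There is a list $\Theta$ of $O(\log m)$ orthogonal matrices such that, for all $X\in\mathbb R^{m\times m}$,
$$\Big\|\mathbb E_{\theta\in\Theta}\,\theta X\theta^\top-\frac{\operatorname{tr}X}mI\Big\|_F\le\frac18\|X\|_F.\tag{2}$$
To see this, follow [22] and consider the $m^2$ tensor products of the matrices
$$I,\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
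They form an orthogonal basis of $\mathbb R^{m\times m}$. Conjugation by a random one multiplies each non-identity basis element by a uniform sign. Hoeffding's inequality and a union bound give (2).

*Words.* Let $\Sigma=[J]\times\Theta$ be the alphabet, and let $\mathcal U$ be the averaging operator on functions on $\Sigma$. There is a regular multigraph on $\Sigma$, of degree at most an absolute constant, whose transition matrix $W$ satisfies $\|W-\mathcal U\|\le1/16$. (Use [27] for large $|\Sigma|$, and a complete graph with loops otherwise.) Let $\Omega$ list all walks $\omega=(\omega_1,\dots,\omega_g)$ in the squared graph, with multiplicity.

We have $|\Omega|=|\Sigma|2^{O(g)}$. So the assumption $n\ge(2k\rho)^C$ ensures that
$$q:=|\Omega|T\le m/100 .$$

*Inputs and pointers.* There are $2g$ parties, divided into the teams $\{1,\dots,g\}$ and $\{g+1,\dots,2g\}$. Party $p$ holds $O_p=(O_{p,1},\dots,O_{p,J})$. All the $O_{p,j}$ are independent Haar orthogonal $m\times m$ matrices. For a letter $a=(j,\theta)$, put $V_{p,a}=O_{p,j}\theta$.

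For each $\omega\in\Omega$, define unit vectors, called *pointers*, by
$$v_{\omega,0}=e_1,\qquad v_{\omega,s}=V_{p(s),\,\omega_{i(s)}}\,v_{\omega,s-1}\quad(1\le s\le T).$$
Here $p(s)\in[2g]$ and $i(s)\in[g]$ are the residues of $s$ modulo $2g$ and $g$. *Block* $t$ consists of the steps $(t-1)g+1,\dots,tg$. The two teams own alternate blocks. Let $U_{\omega,t}$ be the product of the matrices in block $t$.

In each of $R$ rounds, all parties simultaneously write messages on a blackboard. Each message takes at most $2^{kn^2}$ values, and is a function of the party's input and the earlier rounds. Let $\Pi$ be the transcript.

**Lemma 1.** *For $T/10\le s\le T$, we have $\mathbb E_{\omega\in\Omega}\,\mathbb E\,\big\|\mathbb E[v_{\omega,s}\mid\Pi]\big\|^2\le1/100$.*

For the analysis only, let $Y_{p,j}$ be $O_{p,j}$ plus independent Gaussian noise of variance $\sigma^2=400/m$ in each entry. We call $(O_p,Y_p)$ the *data* of party $p$, and write $Y$ for all the noisy matrices.

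For $t\le2R$, *half-round* $t$ consists of the messages sent in round $\lceil t/2\rceil$ by the team that does not own block $t$. Later half-rounds are empty. Let $\mathcal F_t$ be generated by the first $t$ half-rounds and by the pointers $v_{\omega,s}$ with $s\le tg$, for all $\omega$. Write $\mathcal F=\mathcal F_{T/g}$. The transcript is $\mathcal F_{2R}$-measurable.

Each revealed item is a function of earlier items and of a single party's input. Conditioning on such an item preserves independence between the parties. Hence:

> **(I)** Given $\mathcal F_t$, the parties' data are independent, and the noise is still independent of the inputs.

### D.2 Typical Products Are Unpredictable

**Lemma 2.** *For every block $t$, we have $\mathbb E_\omega\,\mathbb E\,\big\|\mathbb E[U_{\omega,t}\mid\mathcal F,Y]\big\|_F^2\le2^{1-g}m$.*

*Proof. Step 1: a sub-Gaussian bound.* Let $N$ be an $r\times r$ standard Gaussian matrix, with polar decomposition $N=O|N|$. Then $O$ is Haar and independent of $|N|$, and $\mathbb E|N|=\alpha I$ for a scalar $\alpha$. We have $\mathbb E\operatorname{tr}|N|^2=r^2$ and $\mathbb E\operatorname{tr}|N|^4=r^2(2r+1)\le3r^3$. Hölder's inequality gives $\alpha^2\ge r/3$. Since $O=\mathbb E[N\mid O]/\alpha$, Jensen's inequality yields
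$$\ln\mathbb E\,e^{\langle X,O\rangle}\le\frac{3\|X\|_F^2}{2r}.$$

Now condition on all the pointers. Exposed in order, they are the answers to $q$ adaptive matrix-vector queries. By Haar invariance, the $O_{p,j}$ remain independent. Each is the sum of a known partial isometry of rank at most $q$ and a Haar isometry between the orthogonal complements. These complements have dimension at least $m/2$.

Let $\mu_p$ be this conditional law of $O_p$. Its centered log-moment generating function is at most $3\|X\|_F^2/m$. The Donsker–Varadhan inequality then gives, for every law $\nu$,
$$\|\mathbb E_\nu O_p-\mathbb E_{\mu_p}O_p\|_F^2\le\frac{12}m\,\mathrm{KL}(\nu\|\mu_p).\tag{3}$$
Also, $\|\mathbb E_{\mu_p}O_p\|_F^2\le Jq$.

*Step 2: only a small constant fraction of each input is predictable.* The transcript takes at most $2^b$ values, where $b=2gRkn^2\le32gRkm^2$. Let $\mathcal G\in\mathcal F$ be the event that the observed transcript has probability at least $2^{-b-g}$ given the pointers. Then $\Pr(\mathcal G)\ge1-2^{-g}$.

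On $\mathcal G$, the law of $O_p$ given $\mathcal F$ has density at most $2^{b+g}$ with respect to $\mu_p$. Its divergence from $\mu_p$ is thus at most $b+g$. Conditioning further on $Y_p$ raises the expected divergence by the mutual information between $O_p$ and $Y_p$ under that law. For a Gaussian channel, this is at most $\|O_p\|_F^2/(2\sigma^2)=Jm^2/800$.

Write $\hat O_{p,j}=\mathbb E[O_{p,j}\mid\mathcal F,Y_p]$. On $\mathcal G$, inequality (3) gives
$$\frac1{Jm}\sum_j\mathbb E\big[\|\hat O_{p,j}\|_F^2\mid\mathcal F\big]\le\frac{2q}m+\frac{24(b+g)}{Jm^2}+\frac{24}{800}\le\frac1{16}.\tag{4}$$

*Step 3: amplification along words.* Fix an outcome of $\mathcal F$ in $\mathcal G$. For a letter $a=(j,\theta)$, define
$$\Phi_{p,a}(X)=\mathbb E\big[\hat O_{p,j}\,\theta X\theta^\top\hat O_{p,j}^\top\mid\mathcal F\big].$$
These maps have norm at most one with respect to the Frobenius norm. Let $\bar\Phi_p$ be their average over $a$. Since $0\preceq\bar\Phi_p(I)\preceq I$, inequality (4) gives $\|\bar\Phi_p(I)\|_F^2\le\operatorname{tr}\bar\Phi_p(I)\le m/16$. Combining this with (2), we get $\|\bar\Phi_p\|\le\frac14+\frac18$.

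Let $\Phi_p$ act on functions $f:\Sigma\to\mathbb R^{m\times m}$ by $(\Phi_pf)(a)=\Phi_{p,a}(f(a))$. Equip these functions with the $L^2$ norm for the uniform measure. Then
$$\|W\Phi_pW\|\le\|\mathcal U\Phi_p\,\mathcal U\|+2\|W-\mathcal U\|\le\tfrac38+\tfrac18=\tfrac12 .$$

Suppose that the first team owns block $t$; the other case is identical. By (I), $\mathbb E[U_{\omega,t}\mid\mathcal F,Y]$ is the product of the corresponding matrices $\hat O_{p,j}\theta$, and these are independent given $\mathcal F$. Let $\mathbf I$ be the constant function with value $I$. Then
$$\begin{aligned}\mathbb E_\omega\,\mathbb E\Big[\big\|\mathbb E[U_{\omega,t}\mid\mathcal F,Y]\big\|_F^2\,\Big|\,\mathcal F\Big]&=\mathbb E_\omega\big\langle I,\ \Phi_{g,\omega_g}\cdots\Phi_{1,\omega_1}I\big\rangle\\&=\big\langle\mathbf I,\ (W\Phi_gW)\cdots(W\Phi_1W)\mathbf I\big\rangle\le2^{-g}m .\end{aligned}$$
The complement of $\mathcal G$ contributes at most another $2^{-g}m$. ∎

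### D.3 Proof of Lemma 1

Fix $\omega$ and omit it from the notation. For $0\le t<T/g$, put
$$u_t=v_{tg},\qquad K_t=\mathbb E[U_{t+1}\mid\mathcal F_t,Y],\qquad\delta_t=\mathbb E\|K_tu_t\|^2 .$$
Thus $K_tu_t=\mathbb E[u_{t+1}\mid\mathcal F_t,Y]$, where $u_{t+1}=v_{(t+1)g}$. The law of $K_0$ is invariant under right multiplication by orthogonal matrices, so $\delta_0=\mathbb E\|K_0\|_F^2/m$.

*The unknown part of a pointer is spread out.* For $t\ge1$, let $r_t=u_t-K_{t-1}u_{t-1}$. Abbreviate $U_t=V_g\cdots V_1$, with $V_i=O_i\theta_i$. By (I), $K_{t-1}=\hat V_g\cdots\hat V_1$, where $\hat V_i=\hat O_i\theta_i$. Here $\hat O_i$ is the mean of $O_i$ given $\mathcal F_{t-1}$ and the noisy matrices of its owner. Telescoping gives
$$r_t=\sum_{i=1}^gV_g\cdots V_{i+1}\,(O_i-\hat O_i)\,\theta_i\,\hat V_{i-1}\cdots\hat V_1\,u_{t-1}.$$

The inner product of the $i$-th term with a fixed unit vector has the form $\langle X,O_i-\hat O_i\rangle$, with $\|X\|_F\le1$. The matrix $X$ depends only on $\mathcal F_{t-1}$ and on the other parties' data. Condition on $\mathcal F_{t-1}$ and $X$. By (I), $\langle X,\hat O_i\rangle$ is then the best mean-square estimate of $\langle X,O_i\rangle$ from the owner's noisy matrices. Replacing $\hat O_i$ by the noisy copy of $O_i$ already achieves error at most $\sigma^2$.

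Minkowski's inequality now gives $\mathbb E[r_tr_t^\top\mid\mathcal F_{t-1}]\preceq g^2\sigma^2I$. Since $\mathbb E[r_t\mid\mathcal F_{t-1},Y]=0$, the cross terms vanish, and
$$\mathbb E[u_tu_t^\top\mid\mathcal F_{t-1}]\preceq\mathbb E\big[(K_{t-1}u_{t-1})(K_{t-1}u_{t-1})^\top\mid\mathcal F_{t-1}\big]+g^2\sigma^2I.\tag{5}$$

*The next team cannot aim at it.* Given $\mathcal F_{t-1}$, the pointers of block $t$ depend only on the team that owns that block. Both $U_{t+1}$ and half-round $t$ depend only on the other team. By (I), $K_t$ is therefore a function of $\mathcal F_{t-1}$ and the other team's data. In particular, $K_t$ and $u_t$ are independent given $\mathcal F_{t-1}$. Using (5) and $\|K_t\|\le1$, we get
$$\delta_t=\mathbb E\operatorname{tr}\Big(\mathbb E[K_t^\top K_t\mid\mathcal F_{t-1}]\;\mathbb E[u_tu_t^\top\mid\mathcal F_{t-1}]\Big)\le\delta_{t-1}+g^2\sigma^2\,\mathbb E\|K_t\|_F^2 .$$
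Since $\mathcal F_t\subseteq\mathcal F$, Jensen's inequality and Lemma 2 give $\mathbb E_\omega\mathbb E\|K_t\|_F^2\le2^{1-g}m$. So for all $t<T/g=30R$,
$$\mathbb E_\omega\,\delta_t\le30R\cdot400g^2\cdot2^{1-g}\le1/100 .$$

*Conclusion.* Let $s\ge T/10=3gR$, and choose $t$ with $(t+1)g\le s<(t+2)g$. Then $t\ge2R$, so $\Pi$ is $\mathcal F_t$-measurable. We have $v_s=U'u_{t+1}$, where $U'$ is a possibly empty product of matrices from block $t+2$. Given $\mathcal F_t$, the two factors depend on different teams, so they are independent. Hence $\|\mathbb E[v_s\mid\mathcal F_t]\|\le\|\mathbb E[u_{t+1}\mid\mathcal F_t]\|$. Two applications of Jensen's inequality give $\mathbb E\|\mathbb E[v_s\mid\Pi]\|^2\le\delta_t$. ∎

### D.4 Embedding the Game in a Federated Problem

**Variables.** We use $q$ rows of the model, indexed by $(\omega,s)\in\Omega\times[T]$. We use $2m$ columns, split into halves numbered $0$ and $1$. Row $(\omega,s)$ holds a vector $y_{\omega,s}$ in half $(s-1)\bmod2$ and a vector $z_{\omega,s}$ in half $s\bmod2$. The Hessians below preserve the span of these entries, and the linear term lies in it. We may therefore ignore the other entries.

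Let $Dx$ be the list of all the residuals
$$y_{\omega,s}-z_{\omega,s-1},\qquad z_{\omega,s}-V_{p(s),\omega_{i(s)}}\,y_{\omega,s},$$
where $z_{\omega,0}=0$. The matrix $I-D$ has norm at most one, and $(I-D)^{2T}=0$. Hence $\|D^{-1}\|\le2T$.

Let $x^\circ$ be the unit vector with $y_{\omega,s}=v_{\omega,s-1}/\sqrt{2q}$ and $z_{\omega,s}=v_{\omega,s}/\sqrt{2q}$. Its only nonzero residuals are the $y_{\omega,1}$. So $h=D^\top Dx^\circ$ equals $e_1/\sqrt{2q}$ in each position $y_{\omega,1}$ and is zero elsewhere. In particular, $h$ does not depend on the hidden matrices.

**Kronecker pieces.** We have $\frac12D^\top D=\sum_iP_i\otimes Q_i$, with two kinds of terms.

- For each party $p$ and letter $a$, $P_i$ projects onto the rows that use $V_{p,a}$, and $Q_i$ is the matrix of the form $\frac12\|z-V_{p,a}y\|^2$. The party determines the parity of $s$, so $Q_i$ is the same for all these rows.
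- For each half $r\in\{0,1\}$, $Q_i$ projects onto that half, and $P_i$ is the matrix of the form $\frac12\sum_\omega\sum_{s-1\equiv r\ (\mathrm{mod}\ 2)}(\xi_{\omega,s}-\xi_{\omega,s-1})^2$, with $\xi_{\omega,0}=0$. These two terms are public.

All $P_i$ and $Q_i$ lie between $0$ and $I$. The row sets of the first kind are disjoint, so $\sum_iP_i\preceq3I$. The number of terms is $M=2g|\Sigma|+2=O(g^2kR\log n)$. Since $g=O(\log n)$, a small enough $c$ ensures that
$$4M\le k\rho,\qquad640\,gT^2\le\rho^2.\tag{6}$$

**Case $\rho>\sqrt\chi$.** Let $\beta=\rho^2/\chi>1$. Give each term its own client, with
$$A_i=I+\beta MP_i,\qquad B_i=I+\beta Q_i,\qquad H_i=A_i\otimes B_i+(\chi-1)\beta^2M\,P_i\otimes Q_i .$$
Then $G_i\preceq H_i\preceq\chi G_i$. By (6) and $\rho^5=\chi^2\kappa/k$,
$$\|G_i\|\le4\beta^2M=\frac{4M\kappa}{k\rho}\le\kappa .$$
The average of the $H_i$ equals $\frac12\chi\beta^2D^\top D$ plus a positive semidefinite matrix of norm at most $1+3\beta+\beta\le5\beta$.

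**Case $\rho=\sqrt\chi$.** Use one client for each party and one for each public term. Set $G_i=I$ and $H_i=I+(\chi-1)\sum P\otimes Q$, summed over the client's terms. Their row sets are disjoint, so $I\preceq H_i\preceq\chi I$. The average of the $H_i$ is $I+\frac{\chi-1}{4g+4}D^\top D$, and $\chi\ge2$ by (6).

**The minimizer.** In both cases the average Hessian is $\Lambda(D^\top D+E)$, where $\Lambda$ is a known scalar and $0\preceq E\preceq(16g/\rho^2)I$. Let
$$F_i(x)=\tfrac12x^\top H_ix-\tfrac\Lambda2h^\top x .$$
Then, by (6),
$$\|2x^*-x^\circ\|=\|(D^\top D+E)^{-1}Ex^\circ\|\le4T^2\|E\|\le1/10 .$$
So $\|x^*\|\le1$, and the instance is admissible.

**The contradiction.** Let $\hat u$ be the projection of $2\hat x$ onto the unit ball. With probability at least $0.9$ we have $\|\hat u-x^\circ\|\le0.3$, and this distance never exceeds $2$. Hence $\mathbb E\|\hat u-x^\circ\|^2\le0.49$. Fix a seed for which this bound holds on average over the hidden matrices.

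The parties can simulate the protocol in the game. In each round, every party writes the sum of its own clients' replies. Everyone can then compute the replies of the two public clients, the aggregate and the next broadcast. Thus $\hat u$ is a function of $\Pi$.

At most a tenth of the $2q$ pointers in $x^\circ$ have index below $T/10$. Lemma 1 therefore gives
$$\mathbb E\|\hat u-x^\circ\|^2\ge1-\mathbb E\big\|\mathbb E[x^\circ\mid\Pi]\big\|^2\ge1-\frac1{10}-\frac1{100}>0.49 .$$
This contradiction proves Theorem 3. ∎
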